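# The shape of the solution set of a feasibility problem with percentage violation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A percentage violation constraint permits a given fraction of a family of convex constraints to fail. We ask how many components and holes the resulting solution set can have, and how many survive a slight increase of the percentage. For any number of convex constraints in $\mathbb R^n$, at most $k$ of which may fail, we find the exact maximum of every Betti number. We then show that raising the fraction from $\alpha$ to $\alpha'$ leaves at most $(\alpha'/(\alpha'-\alpha))^n$ of the components distinct. Bounds of the same order hold for holes of every dimension and for any fixed number of blocks. They do not depend on the number of constraints, and the exponent $n$ is optimal. The proofs read the homology of the solution sets from a free resolution of a monomial ideal. All our examples can be written as treatment planning problems with positive dose matrices.

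## 1 Introduction

### 1.1 Motivation

**Percentage violation constraints (PVCs).** Brooke, Censor and Gibali (2021), following Penfold et al. (2017), model radiation therapy treatment planning (RTTP) by blocks of linear inequalities, one inequality per voxel. In block $\ell$, a fraction $\alpha_\ell$ of the inequalities may fail, each by a relative amount of at most $\beta_\ell$. The restriction involving $\beta_\ell$ is convex. The one involving $\alpha_\ell$ is not.

**Non-convexity.** Their convergence theory concerns convex solution sets, and they single out the non-convexity of PVCs as the obstacle to extending it. One would like to know how far from convex the solution set can be. Its components are families of acceptable plans that cannot be deformed into each other, and its higher Betti numbers count its holes.

**Refinement of the grid.** The number of voxels is a matter of discretization, and a prescribed percentage is only an approximate requirement. A gap that closes when one more voxel is sacrificed has little meaning. We therefore also ask whether a finer grid can create more and more features that survive a definite change of the percentage.

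### 1.2 Contribution

The following formulation covers Problems 7–12 of Brooke et al. (2021).

**Problem 1. Convex feasibility with PVCs on blocks.** Let $n\ge1$. Given are a nonempty closed convex set $C\subseteq\mathbb R^n$, closed convex sets $\Omega_1,\dots,\Omega_m\subseteq\mathbb R^n$, a partition of $\{1,\dots,m\}$ into blocks $\Lambda_1,\dots,\Lambda_\Gamma$, and nonnegative integer budgets $\mathbf k=(k_1,\dots,k_\Gamma)$. Put $V(x):=\{i\mid x\notin\Omega_i\}$. Find a point of
$$X_{\mathbf k}:=\{x\in C\mid |V(x)\cap\Lambda_\ell|\le k_\ell\text{ for all }\ell\}.$$

A percentage $\alpha_\ell$ corresponds to $k_\ell=\lfloor\alpha_\ell|\Lambda_\ell|\rfloor$. All hard constraints, including those given by the $\beta_\ell$, are part of $C$. When $\Gamma=1$ we write $X_k$.

Our first result is an upper bound theorem. For all $n,k,j$, and for each value of the least number of violations attainable in $C$, we determine the largest possible $j$-th Betti number of $X_k$ (Theorems 1 and 3). The bound also holds for blocks, with $k=\sum_\ell k_\ell$.

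These maxima grow like $k^n$. Our second result says that almost all of this topology is fragile. If each $\alpha_\ell$ is raised to $\alpha'_\ell>\alpha_\ell$, at most
$$\binom nj\Big(e^2\,\Gamma\sum_{\ell=1}^\Gamma\frac{\alpha'_\ell}{\alpha'_\ell-\alpha_\ell}\Big)^n \tag{1}$$
independent $j$-dimensional homology classes survive. For the components under one PVC the bound improves to
$$\Big(\frac{\alpha'}{\alpha'-\alpha}\Big)^n. \tag{2}$$
Both bounds follow from Theorem 2. Theorem 4 shows that the exponent $n$ is optimal for every $j<n$.

### 1.3 Structure of the paper

Section 2 reviews earlier work and Section 3 collects the facts we quote. Section 4 attaches an ideal to Problem 1. The upper bounds are proved in Section 5 and their sharpness in Section 6. Section 7 returns to RTTP.

## 2 A brief review of related bounds and methods

**Counting local solutions.** Deasy (1997) observed that dose-volume constraints produce multiple local minima. Clarkson (1993) and Matoušek (1995) bounded the number of basic solutions with few violated constraints, independently of $m$. The sweep of Wegner (1975), combined with the method of Alon and Kalai (1985), gives at most $\binom{n+k}{n}$ components. Such a sweep also gives the order $k^n$ for the other Betti numbers. We do not regard these two consequences as new.

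**Unions of convex sets.** The union of $m$ convex bodies in $\mathbb R^n$ encloses at most $\binom{m-1}{n}$ cavities (Kovalev, 1988). This follows from the case $k=m-1$, $j=n-1$ of Theorem 1. Helly theorems with tolerance (Montejano and Oliveros, 2011; Kim and Lew, 2023) concern which subfamilies have a nonempty $X_k$. Combinatorial models for multiply covered sets appear in Sheehy (2012) and Dao et al. (2019).

**Persistent features.** For half-spaces, the packing lemma of Haussler (1995) bounds the number of surviving components by $(c/(\alpha'-\alpha))^n$, with $c$ an absolute constant. This lacks the factor $(\alpha')^n$ of (2). It does not apply to general convex sets, whose VC-dimension is infinite. Edelsbrunner et al. (2024) bound persistent Betti numbers of growing unions of balls, linearly in the number of balls. To our knowledge, the exact maxima in Theorem 1 and the bounds (1) and (2) are new.

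**Algebraic methods.** Cutting a monomial ideal by general linear forms is the method of Stanley (1975). The relation between nerves and homological invariants of ideals is used by Kalai and Meshulam (2006). Lemma 2 below adapts a standard argument on labelled complexes (Bayer and Sturmfels, 1998; Gasharov et al., 1999). Koszul homology of general linear forms was bounded by Aramova and Herzog (2000) and Conca (2004). Given Section 4, their results offer another route to the one-block case of Theorem 1, without its subtracted term.

## 3 Preliminaries

Homology has coefficients in an arbitrary field $\mathbb F$. Field extensions preserve dimensions and ranks, so we assume that $\mathbb F$ is infinite. We write $h_j(X):=\dim H_j(X)$.

**Definition 1.** Consider the data of Problem 1.

(i) The *inconsistency* is $\kappa:=\min_{x\in C}|V(x)|$.

(ii) A *rule* is a family $\mathcal D$ of subsets of $\{1,\dots,m\}$ that is closed under taking subsets. Its solution set is $X_{\mathcal D}:=\{x\in C\mid V(x)\in\mathcal D\}$. Each budget vector $\mathbf k$ defines a rule $\mathcal D_{\mathbf k}$ with solution set $X_{\mathbf k}$.

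(iii) For a nonnegative integer vector $\mathbf s$, the *persistent Betti number* $\rho_j(\mathbf k,\mathbf s)$ is the rank of $H_j(X_{\mathbf k})\to H_j(X_{\mathbf k+\mathbf s})$. It is nonincreasing in $\mathbf s$. For $j=0$ it counts the components of $X_{\mathbf k+\mathbf s}$ that meet $X_{\mathbf k}$.

We use four standard facts.

**(F1)** A finite union $\bigcup_\sigma Y_\sigma$ of closed convex sets in a Euclidean space is homotopy equivalent to its nerve. If a second such union $\bigcup_\sigma Y'_\sigma$ has the same nerve, then a continuous map between the unions that sends each $Y_\sigma$ into $Y'_\sigma$ is a homotopy equivalence (Bauer et al., 2023).

**(F2)** The nerve of finitely many convex sets in $\mathbb R^n$ has no reduced homology in degrees $\ge n$ (Wegner, 1975).

**(F3)** Let $S=\mathbb F[z_1,\dots,z_m]$ and $z^\sigma:=\prod_{i\in\sigma}z_i$, and let $I=(z^{\sigma_1},\dots,z^{\sigma_N})$. The *Taylor resolution* of $I$ is the homogenized chain complex of the simplex on $\{1,\dots,N\}$, in which a face is labelled by the union of its $\sigma_g$. It is homotopy equivalent, by $\mathbb Z^m$-graded maps, to the minimal free resolution $F$ of $I$. The basis elements of $F$ are also labelled by sets, and the number of those in $F_j$ with label $\sigma$ is
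$$\dim\widetilde H_{j-1}\big(\{\tau\subseteq\sigma\mid z^{\sigma\setminus\tau}\in I\}\big). \tag{3}$$
See Miller and Sturmfels (2005, Theorem 1.34 and Chapter 4).

**(F4)** Over a polynomial ring, every associated prime of a finitely generated module has height at most the projective dimension of the module. A free resolution remains a resolution modulo an element that is a nonzerodivisor on both the ring and the module (Bruns and Herzog, 1993, Chapter 1).

Our exact bounds are expressed through the numbers
$$U_j(n,k):=\sum_{i=j+1}^{\min(n,k)}(-1)^{i-j-1}\frac{(n+k-i)!}{i!\,(n-i)!\,(k-i)!}.$$
They are symmetric in $n$ and $k$. For example, $U_0=\binom{n+k}{n}-1$ and $U_{n-1}=\binom kn$. For fixed $j<n$,
$$U_j(n,k)\sim\binom{n-1}{j}\frac{k^n}{n!}\qquad(k\to\infty). \tag{4}$$

Let $\bar S:=\mathbb F[t,y_1,\dots,y_n]$, and let $K$ be the graded Koszul complex of $y_1,\dots,y_n$ over $\bar S$. Denote its cycles by $Z_j$ and its boundaries by $B_j$.

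**Lemma 1.** *For $k\ge0$ we have $\dim(B_j)_k=U_j(n,k)$ and $\dim(Z_j)_k=U_j(n,k)+\delta_{j0}$. Multiplication by $t$ is injective on $K_j/B_j$.*

**Proof.** The complex $K$ resolves $\mathbb F[t]$. The dimension of $(K_i)_k$ is $\binom ni\binom{n+k-i}{n}$ for $i\le\min(n,k)$ and zero otherwise. Alternating sums give the two formulas. The module $K_j/B_j$ equals $\mathbb F[t]$ for $j=0$ and embeds in $K_{j-1}$ for $j\ge1$. ∎

## 4 The violation ideal

For $\sigma\subseteq\{1,\dots,m\}$, the set
$$P_\sigma:=\{x\in C\mid V(x)\subseteq\sigma\}=C\cap\bigcap_{i\notin\sigma}\Omega_i$$
is closed and convex. We have $P_\sigma\cap P_\tau=P_{\sigma\cap\tau}$ and $X_{\mathcal D}=\bigcup_{\sigma\in\mathcal D}P_\sigma$. Define the *violation ideal*
$$I:=(z^\sigma\mid P_\sigma\ne\emptyset)\subseteq S.$$
Then $z^\sigma\in I$ if and only if $P_\sigma\neq\emptyset$, and $\kappa$ is the least degree of a monomial in $I$.

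Let $F$ be the minimal free resolution of $I$. For an $S$-module $M$ put
$$T_j(M):=H_j(F\otimes_SM)=\operatorname{Tor}^S_j(I,M).$$
For a rule $\mathcal D$, let $F[\mathcal D]$ be the complex of vector spaces obtained by keeping the basis elements with labels in $\mathcal D$ and setting all $z_i=1$.

**Lemma 2.** *(i) There are isomorphisms $H_j(X_{\mathcal D})\cong H_j(F[\mathcal D])$ that commute with inclusions of rules.*

*(ii) Let $S$ act on $M=\mathbb F[t_1,\dots,t_\Gamma]$ by $z_i\mapsto c_it_\ell$ for $i\in\Lambda_\ell$, where all $c_i\neq0$. In the grading by blocks, $T_j(M)_{\mathbf k}\cong H_j(X_{\mathbf k})$. Multiplication by $\mathbf t^{\mathbf s}$ corresponds to the inclusion $X_{\mathbf k}\subseteq X_{\mathbf k+\mathbf s}$.*

**Proof.** (i) Let $z^{\sigma_1},\dots,z^{\sigma_N}$ generate $I$, and choose $p_g\in P_{\sigma_g}$. Let $\Delta_\sigma$ be the face of the standard simplex spanned by the vertices $g$ with $\sigma_g\subseteq\sigma$. Then $\Delta_\sigma\cap\Delta_\tau=\Delta_{\sigma\cap\tau}$, and $\Delta_\sigma$ is nonempty exactly when $P_\sigma$ is.

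The affine map $g\mapsto p_g$ sends $\Delta_\sigma$ into $P_\sigma$. By (F1), for every $\mathcal D$ it restricts to a homotopy equivalence $\bigcup_{\sigma\in\mathcal D}\Delta_\sigma\to X_{\mathcal D}$. The simplicial chain complex of its domain is the Taylor resolution restricted to labels in $\mathcal D$, with $z_i=1$.

A $\mathbb Z^m$-graded map sends a basis element with label $\sigma$ to a combination of basis elements with labels contained in $\sigma$. Hence the maps and homotopies of (F3) restrict to every $\mathcal D$, compatibly with inclusions.

(ii) The degree $\mathbf k$ part of $F\otimes_SM$ has one basis vector for each basis element of $F$ with label $\sigma\in\mathcal D_{\mathbf k}$. Dividing that vector by $\prod_{i\in\sigma}c_i$ identifies this part with $F[\mathcal D_{\mathbf k}]$. Multiplication by $\mathbf t^{\mathbf s}$ becomes the inclusion into $F[\mathcal D_{\mathbf k+\mathbf s}]$. ∎

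The next lemma removes the dependence on $m$. By adding constraints $\Omega_i=\mathbb R^n$ we may assume that $m\ge n+1$.

**Lemma 3.** *There is a degree-preserving surjection $S\to\bar S$, $z_i\mapsto\bar z_i$, such that:*

*(i) any $n+1$ of the linear forms $\bar z_i$ are linearly independent;*

*(ii) $F\otimes_S\bar S$ is a free resolution of the ideal $\bar I:=I\bar S$, so that $T_j(M)=\operatorname{Tor}_j^{\bar S}(\bar I,M)$ for all $\bar S$-modules $M$;*

*(iii) no $\bar z_i$ is a multiple of $t$, and $\bar z_i(1,0,\dots,0)\neq0$ for all $i$.*

**Proof.** If $P_\sigma=\emptyset$, the complex in (3) is void. Otherwise it is the nerve of the convex sets $P_\sigma\cap\Omega_i$, $i\in\sigma$. By (F2), $F_j=0$ for $j>n$.

We eliminate variables one at a time, starting from $S$. Suppose that a polynomial quotient $S'$ with more than $n+1$ variables satisfies (i) and (ii). Then $S'/IS'$ has projective dimension at most $n+1$. By (F4), none of its associated primes contains all linear forms.

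Since $\mathbb F$ is infinite, there is a linear form $u$ outside these primes and outside the span of any $n+1$ images of the $z_i$. Property (i) passes to $S'/(u)$. As $u$ is a nonzerodivisor on $S'/IS'$, the resolution $F\otimes_SS'\to S'$ of that module remains a resolution modulo $u$. This gives (ii) for $S'/(u)$.

When $n+1$ variables remain, choose a linear form $t$ proportional to no $\bar z_i$. Choose a point at which $t=1$ and no $\bar z_i$ vanishes, and let $y_1,\dots,y_n$ be a basis of the forms vanishing there. This gives (iii). ∎

Regard all constraints as one block and take $M=\bar S/(y_1,\dots,y_n)=\mathbb F[t]$. Lemmas 2 and 3 give isomorphisms of graded $\mathbb F[t]$-modules
$$\bigoplus_{k\ge0}H_j(X_k)\;\cong\;T_j(\mathbb F[t])\;\cong\;H_j(\bar IK). \tag{5}$$

## 5 Upper bounds

### 5.1 Betti numbers

**Theorem 1.** *Let $\mathcal D$ be a rule whose members have at most $k$ elements. Then $h_j(X_{\mathcal D})=0$ for $j>k-\kappa$, and*
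$$h_j(X_{\mathcal D})\le U_j(n,k)-U_j(n,k-\kappa)+\delta_{j0}\qquad\text{for }0\le j\le k-\kappa. \tag{6}$$
*In particular, this holds for $X_{\mathbf k}$ with $k=k_1+\dots+k_\Gamma$.*

**Proof.** By minimality, every label in $F_j$ has at least $\kappa+j$ elements. With Lemma 2(i) this proves the vanishing statement.

For a nonnegatively graded $\mathbb F[t]$-module $M$ with finite-dimensional graded pieces, put
$$\mu(M):=\sum_{d\le k}\dim(M/tM)_d .$$
Passing to a quotient cannot increase $\mu$. If $t$ is injective on $M$, the sum telescopes and $\mu(M)=\dim M_k$.

Let $E:=F\otimes_S\mathbb F[t]$ be the complex computing (5), and let $Z'$ be its module of $j$-cycles. The complex $F[\mathcal D]$ is a subcomplex of the degree $k$ part of $E$. Therefore
$$h_j(X_{\mathcal D})\le\dim Z'_k=\mu(Z').$$
By minimality, every boundary in $E$ has the form $tg$. Here $g$ is a cycle, because $t$ is injective on $E$. Thus the boundaries lie in $tZ'$, and (5) gives
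$$\mu(Z')=\mu(H_j(E))=\mu(H_j(\bar IK)).$$

Let $f\in\bar I$ be the image of a monomial of $I$ of degree $\kappa$. The elements of $fB_j$ are boundaries in $\bar IK$. Hence $H_j(\bar IK)$ is a quotient of
$$Y:=(Z_j\cap\bar IK_j)/fB_j\subseteq K_j/fB_j .$$
The module $K_j/fB_j$ has the submodule $fK_j/fB_j\cong K_j/B_j$, with quotient $K_j/fK_j$. Multiplication by $t$ is injective on the submodule by Lemma 1. It is injective on the quotient because $t$ does not divide $f$, by Lemma 3(iii). It is therefore injective on $Y$, and
$$h_j(X_{\mathcal D})\le\mu(Y)=\dim Y_k\le\dim(Z_j)_k-\dim(B_j)_{k-\kappa}.$$
Lemma 1 turns this into (6). ∎

### 5.2 Persistent Betti numbers

Formula (5) specializes the ideal at one point. By Lemma 2(ii), almost every other point gives the same homology. We now specialize at many points at once and use the extra budget $\mathbf s$ to interpolate between them.

Let $R$ be the polynomial ring in the variables $t_\ell,y_{\ell1},\dots,y_{\ell n}$, $1\le\ell\le\Gamma$, graded by blocks. Let $S$ act on $R$ by
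$$z_i\mapsto\bar z_i(t_\ell,y_{\ell1},\dots,y_{\ell n}),\qquad i\in\Lambda_\ell .$$
Call $p=(p_{\ell r})\in\mathbb F^{\Gamma\times n}$ *admissible* if $\bar z_i(1,p_{\ell1},\dots,p_{\ell n})\ne0$ for all $\ell$ and all $i\in\Lambda_\ell$. The admissible points form the complement of the zero set of a nonzero polynomial.

Let $\mathfrak a_p$ be the ideal generated by all $y_{\ell r}-p_{\ell r}t_\ell$. For admissible $p$, Lemma 2(ii) applies to $R/\mathfrak a_p=\mathbb F[t_1,\dots,t_\Gamma]$.

**Lemma 4.** *Let $G$ be a finite set of admissible points, and let $J\subseteq\bigcap_{p\in G}\mathfrak a_p$ be an ideal that is homogeneous in the grading by blocks. Suppose that for each $p\in G$ there is $L_p\in R_{\mathbf s}$ with*
$$L_p-\mathbf t^{\mathbf s}\in\mathfrak a_p,\qquad L_p\in\mathfrak a_q\ \text{ for }q\in G\setminus\{p\},\qquad L_p\mathfrak a_p\subseteq J.$$
*Then $|G|\,\rho_j(\mathbf k,\mathbf s)\le\dim T_j(R/J)_{\mathbf k+\mathbf s}$.*

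**Proof.** Consider the $R$-linear maps
$$\bigoplus_{p\in G}R/\mathfrak a_p\longrightarrow R/J\longrightarrow\bigoplus_{p\in G}R/\mathfrak a_p .$$
The first sends $(g_p)$ to $\sum_pL_pg_p$ and raises degrees by $\mathbf s$. The second is reduction. Both are well defined, and their composition is multiplication by $\mathbf t^{\mathbf s}$ on each summand. Apply $T_j$ and start in degree $\mathbf k$. By Lemma 2(ii) the composition has rank $|G|\rho_j(\mathbf k,\mathbf s)$, and it factors through $T_j(R/J)_{\mathbf k+\mathbf s}$. ∎

**Theorem 2.** *Put $\Theta:=\sum_{\ell=1}^\Gamma\big(1+\frac{k_\ell}{s_\ell+1}\big)$.*

*(i) If $\Gamma=1$, then*
$$\rho_0(k,s)\le\binom{n+k+s}{n}\Big/\binom{n+s}{n}\le\Theta^n .$$

*(ii) For all $\Gamma$ and $j$,*
$$\rho_j(\mathbf k,\mathbf s)\le\binom nj\,(e^2\,\Gamma\,\Theta)^n .$$

*(iii) If $s_\ell\ge k_\ell$ for all $\ell$ and $X_{\mathbf k}\neq\emptyset$, then $X_{\mathbf k}$ contracts to a point inside $X_{\mathbf k+\mathbf s}$.*

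**Proof.** (i) Here $R=\bar S$. A form of degree $s$ that vanishes at $(1,p)$ for all admissible $p$ is zero. So there is a set $G$ of $\binom{n+s}{n}$ admissible points whose evaluation functionals form a basis of the dual of $\bar S_s$.

Let $(L_p)$ be the dual basis, and let $J:=\bigcap_{p\in G}\mathfrak a_p$. The hypotheses of Lemma 4 hold. The module $T_0(\bar S/J)=\bar I/J\bar I$ has dimension at most $\binom{n+k+s}{n}$ in degree $k+s$, which proves the first inequality. The quotient of the binomial coefficients equals $\prod_{r=1}^n(1+\frac{k}{s+r})$, which proves the second.

(ii) *Step 1: equalizing the blocks.* Let $w$ be a common multiple of $\Gamma$ and all $s_\ell+1$. Repeat each constraint of block $\ell$ exactly $nw/(s_\ell+1)$ times. In the new problem, the budgets
$$k'_\ell:=\frac{nw\,k_\ell}{s_\ell+1}\qquad\text{and}\qquad k'_\ell+nw-1$$
define the original sets $X_{\mathbf k}$ and $X_{\mathbf k+\mathbf s}$, respectively. From now on all objects refer to the new problem.

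Put $w_1:=w/\Gamma$, $w_\ell:=w$ for $\ell\ge2$, and $s'_\ell:=n(w_\ell-1)$. Since $s'_\ell\le nw-1$, it suffices to bound $\rho_j(\mathbf k',\mathbf s')$. The total degree $d:=\sum_\ell(k'_\ell+s'_\ell)$ satisfies
$$n+d\le nw\,\Theta. \tag{7}$$

*Step 2: interpolation on a grid.* Choose sets $G_{\ell r}\subseteq\mathbb F$ of size $w_\ell$ such that every point of $G:=\prod_{\ell,r}G_{\ell r}$ is admissible. This is possible because only finitely many nonzero polynomials in the grid coordinates must be kept from vanishing. Let $J$ be generated by the forms
$$g_{\ell r}:=\prod_{a\in G_{\ell r}}(y_{\ell r}-at_\ell).$$
Suitable scalar multiples $L_p$ of $\prod_{\ell,r}g_{\ell r}/(y_{\ell r}-p_{\ell r}t_\ell)$ have degree $\mathbf s'$ and satisfy the hypotheses of Lemma 4. Hence
$$(w_1w^{\Gamma-1})^n\,\rho_j(\mathbf k',\mathbf s')\le\dim T_j(R/J)_{\mathbf k'+\mathbf s'}. \tag{8}$$

*Step 3: removing the variables $t_\ell$.* If $t_\ell$ is injective on a graded $R$-module $M$, the long exact sequence of Tor gives
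$$\dim T_j(M)_{\mathbf d}\le\dim T_j(M)_{\mathbf d-\mathbf e_\ell}+\dim T_j(M/t_\ell M)_{\mathbf d},$$
where $\mathbf e_\ell$ is the $\ell$-th unit vector. Each $g_{\ell r}$ is monic in $y_{\ell r}$, so $R/J$ is free over $\mathbb F[t_1,\dots,t_\Gamma]$. We may therefore iterate this inequality for $t_1,\dots,t_\Gamma$ in turn. Passing to the total degree, we obtain
$$\dim T_j(R/J)_{\mathbf k'+\mathbf s'}\le\sum_{d'\le d}\dim T_j(W)_{d'}, \tag{9}$$
where $W$ is the quotient of $R$ by all $t_\ell$ and all $y_{\ell r}^{w_\ell}$.

*Step 4: returning to $n+1$ variables.* Write $W=W_1\otimes_{\mathbb F}\dots\otimes_{\mathbb F}W_n$, where $W_r$ is generated by $y_{1r},\dots,y_{\Gamma r}$. In $W_r$ the differences $u_\ell:=y_{\ell r}-y_{1r}$, $\ell\ge2$, satisfy $u_\ell^{w+w_1}=0$.

List the monomials in the $u_\ell$ with all exponents below $w+w_1$ in order of nondecreasing degree. The ideals generated by the tails of this list filter $W_r$. Each successive quotient is cyclic and is annihilated by every $u_\ell$. It is thus zero, or a copy of some $\mathbb F[y_r]/(y_r^{a})$ generated in a nonnegative degree, on which every $y_{\ell r}$ acts as $y_r$.

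Taking tensor products, we filter $W$ by at most $(w+w_1)^{n(\Gamma-1)}$ modules. Up to a shift to higher degrees, each has the form
$$M=\bar S/(t,y_1^{a_1},\dots,y_n^{a_n}),\qquad a_r\ge1,$$
with $S$ acting through $z_i\mapsto\bar z_i$.

By Lemma 3(ii), $T_j(M)$ is the $j$-th Koszul homology of $t,y_1^{a_1},\dots,y_n^{a_n}$ on $\bar I$. Since $t$ is injective on $\bar I$, this is the $j$-th Koszul homology of $y_1^{a_1},\dots,y_n^{a_n}$ on $\bar I/t\bar I$. Bounding homology by chains gives
$$\sum_{d'\le d}\dim T_j(M)_{d'}\le\binom nj\sum_{d'\le d}\dim(\bar I/t\bar I)_{d'}=\binom nj\dim\bar I_d\le\binom nj\binom{n+d}{n}.$$

Dimensions of Tor are subadditive along a filtration. By (7), $\binom{n+d}{n}\le(ew\Theta)^n$. So (8) and (9) yield
$$\rho_j(\mathbf k',\mathbf s')\le\binom nj\Big(\frac{(w+w_1)^{\Gamma-1}}{w_1w^{\Gamma-1}}\,ew\Theta\Big)^n=\binom nj\Big(e\,\Gamma\,\big(1+\tfrac1\Gamma\big)^{\Gamma-1}\Theta\Big)^n .$$
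As $(1+1/\Gamma)^{\Gamma-1}<e$, this proves (ii).

(iii) Fix $x^0\in X_{\mathbf k}$. By convexity, a point on the segment from $x\in X_{\mathbf k}$ to $x^0$ violates only constraints in $V(x)\cup V(x^0)$. The straight-line homotopy therefore stays in $X_{2\mathbf k}$. ∎

**Remark 1.** (i) Let $k_\ell=\lfloor\alpha_\ell|\Lambda_\ell|\rfloor$ and $k_\ell+s_\ell=\lfloor\alpha'_\ell|\Lambda_\ell|\rfloor$. Then $s_\ell+1>(\alpha'_\ell-\alpha_\ell)|\Lambda_\ell|$, so $\Theta\le\sum_\ell\alpha'_\ell/(\alpha'_\ell-\alpha_\ell)$. This proves (1) and (2).

(ii) Take $n+k+s$ hyperplanes, any $n$ of which meet in a single point. Elementary counting shows that at most $\binom{n+k+s}{n}/\binom{n+s}{n}$ points lie on $n+s$ of them. Theorem 2(i) extends this count to any number of arbitrary closed convex sets.

## 6 Sharpness of the bounds

Call an instance of Problem 1 *linear* if $C$ is a polytope and all $\Omega_i$ are half-spaces. A hyperplane constraint can be replaced by its two half-spaces without changing $|V(x)|$.

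### 6.1 Betti numbers

**Theorem 3.** *(i) For all $n\ge1$, $0\le\kappa\le k$ and $0\le j\le k-\kappa$, some linear instance with one PVC, budget $k$ and inconsistency $\kappa$ attains equality in (6).*

*(ii) For every budget vector $\mathbf k$ with sum $k$, the largest possible number of components of $X_{\mathbf k}$ is $\binom{n+k}{n}$. It is attained by a linear instance.*

**Proof.** (i) If $\kappa=0$, then $X_k$ is star-shaped and equality always holds. Let $\kappa\ge1$, $v:=k-j\ge\kappa$ and $m:=n+v$.

Take hyperplanes $\Omega_i=\{x\mid\langle a^i,x\rangle=c_i\}$, $1\le i\le m$, such that any $n$ normals are independent. Let $c_i=0$ for $i>\kappa$, and choose $c_1,\dots,c_\kappa$ generically. A subfamily then has a common point if and only if it has at most $n$ members or contains none of $\Omega_1,\dots,\Omega_\kappa$. Let $C$ be a cube containing every point where $n$ of the hyperplanes meet.

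The ideal $I$ is generated by $z_1\cdots z_\kappa$ and all squarefree monomials of degree $v$. In particular, the inconsistency is $\kappa$. With $f:=\bar z_1\cdots\bar z_\kappa$ we have $\bar I_{v-1}=(f\bar S)_{v-1}$.

We claim that $\bar I_v=\bar S_v$, by the interpolation argument of Chung and Yao (1977). Let $|\sigma|=v$. By Lemma 3(i), the $n$ forms $\bar z_i$ with $i\notin\sigma$ vanish at a point where $\bar z^\sigma\neq0$. Every other product of $v$ distinct forms vanishes there. So these $\binom{n+v}{n}$ products are independent, and they span $\bar S_v$.

Consequently $(\bar IK_j)_k=(K_j)_k$ and $(\bar IK_{j+1})_k=f\,(K_{j+1})_{k-\kappa}$. By (5),
$$H_j(X_k)\cong(Z_j)_k\big/f\,(B_j)_{k-\kappa},$$
and Lemma 1 gives equality in (6).

(ii) The upper bound follows from Theorem 1. The example is modelled on tropical hyperplane arrangements (see Develin and Sturmfels, 2004). Let $C$ be the $n$-simplex with barycentric coordinates $x_0,\dots,x_n$, and put $\tau:=(n+2)^2$. For $r=1,\dots,k$ form the group of constraints
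$$(n+2)\,\tau^{ri}x_i\le\sum_{i'=0}^n\tau^{ri'}x_{i'},\qquad i=0,\dots,n.$$
Assign $k_\ell$ of these groups to block $\ell$.

Summing over $i$ shows that every point of $C$ violates a constraint in each group. A solution therefore violates exactly one constraint $i_r$ in each group $r$. The solutions with a given sequence $(i_1,\dots,i_k)$ form a set $P_\sigma$, and these closed convex sets are pairwise disjoint. It remains to realize the $\binom{n+k}{n}$ nondecreasing sequences.

Given such a sequence, take a continuous convex function with slope $i_r$ on $[r-\frac12,r+\frac12]$. Write its affine piece of slope $i$ as $u\mapsto iu+c_i$. Let $x_i$ be proportional to $\tau^{c_i}$ if the slope $i$ occurs, and zero otherwise. At $u=r$ the piece of slope $i_r$ exceeds every other piece by at least $\frac12$. Hence $x$ satisfies all constraints of group $r$ except the one with index $i_r$. ∎

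### 6.2 Persistent Betti numbers

The next construction uses the exponential embedding behind the hull complex of Bayer and Sturmfels (1998).

**Lemma 5.** *Let $\mathcal A$ be a nonempty set of nonnegative integer vectors in $\mathbb R^n$ with coordinate sum $k$. Suppose that $\sum_i\max(a_i,a'_i)>k+s$ for all distinct $a,a'\in\mathcal A$. Then some linear instance in $\mathbb R^n$ has $\rho_0(k,s)\ge|\mathcal A|$.*

**Proof.** Put $\tau:=n+1$, $x^a:=(\tau^{a_1},\dots,\tau^{a_n})$ and $C:=\operatorname{conv}\{x^a\mid a\in\mathcal A\}$. Use the constraints $x_i\le\tau^l$ for $1\le i\le n$ and $0\le l\le k$. Then $x^a\in X_k$. The set $X_{k+s}$ is the union of the sets
$$Q_v:=\{x\in C\mid x_i\le\tau^{v_i}\text{ for all }i\}$$
over nonnegative integer vectors $v$ with sum at most $k+s$.

If $Q_v\ne\emptyset$, then $a\le v$ for some $a\in\mathcal A$. Otherwise the linear function $\sum_i\tau^{-v_i}x_i$ would exceed $n$ at every $x^a$, hence on $C$. By hypothesis this $a$ is unique, and we call it the label of $Q_v$.

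Since $Q_v\cap Q_{v'}=Q_{\min(v,v')}$, sets with different labels are disjoint. They are closed and finite in number, so the points $x^a\in Q_a$ lie in different components of $X_{k+s}$. ∎

For $0<\varepsilon<1$, let $N_j(n,\varepsilon)$ be the supremum of $\rho_j(k,\lfloor\varepsilon k\rfloor)$ over all $k$ and all linear instances in $\mathbb R^n$ with one PVC. This corresponds to $\alpha'=(1+\varepsilon)\alpha$.

**Theorem 4.** *(i) For fixed $n$ and $0\le j<n$, the number $N_j(n,\varepsilon)$ has exact order $\varepsilon^{-n}$ as $\varepsilon\to0$.*

*(ii) For all $n$ and $0<\varepsilon<1$,*
$$\max\Big\{(4\varepsilon)^{-(n-1)},\ \exp\Big(\frac{(1-\varepsilon)^2n}{8}-1\Big)\Big\}\le N_0(n,\varepsilon)\le\Big(1+\frac1\varepsilon\Big)^n .$$

**Proof.** The upper bounds follow from Theorem 2, since $\Theta\le1+1/\varepsilon$.

(i) Let $q:=\lceil1/\varepsilon\rceil-1$, with $\varepsilon$ so small that $q>j$. Take the instance of Theorem 3(i) with budget $q$ and inconsistency $q-j$. Repeat each constraint $w$ times, for any $w\ge1$, and put $k:=qw$. Then $\lfloor\varepsilon k\rfloor<w$, so $X_{k+\lfloor\varepsilon k\rfloor}=X_k$. Hence $N_j(n,\varepsilon)\ge U_j(n,q)$, and (4) applies.

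(ii) We choose the set $\mathcal A$ of Lemma 5 greedily, as in the Gilbert–Varshamov bound, with $s=\lfloor\varepsilon k\rfloor$.

For the first bound we may assume $\nu:=n-1\ge1$. There are at least $k^\nu/\nu!$ vectors with sum $k$. If $a'$ conflicts with $a$, the positive and negative parts of $a'-a$ each have sum at most $s$. The difference is determined by its first $\nu$ coordinates. Sorting by their signs, we see that each chosen vector excludes at most
$$\sum_{i=0}^\nu\binom\nu i\binom{s+i}{i}\binom{s+\nu-i}{\nu-i}\le\binom{2\nu}{\nu}\frac{(s+\nu)^\nu}{\nu!}$$
vectors. Thus $|\mathcal A|\ge(k/(s+\nu))^\nu/\binom{2\nu}{\nu}$, which exceeds $(4\varepsilon)^{-\nu}$ for large $k$.

For the second bound put $\delta:=1-\varepsilon$ and $k:=\lfloor\delta n/e^2\rfloor$. The bound is trivial if $k=0$. Otherwise use $0$–$1$ vectors with $k$ ones. Two of them conflict when they share at least $r:=k-s\ge\delta k$ ones. The fraction excluded by one vector is at most
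$$\binom kr\Big(\frac kn\Big)^r\le\Big(\frac{ek}{\delta n}\Big)^r\le e^{-r}.$$
Hence $|\mathcal A|\ge e^{\delta k}\ge\exp(\delta^2n/8-1)$. ∎

**Remark 2.** Doubling the percentage is a sharp threshold. For every fixed ratio $\alpha'/\alpha\in(1,2)$, the number of surviving components can be exponential in $n$. For $\alpha'/\alpha\ge2$ it is at most one, by Theorem 2(iii).

## 7 Application to radiation therapy treatment planning

Consider Problem 11 of Brooke et al. (2021) with $n$ beamlets and dose matrix blocks $A_\ell$. Let $C$ consist of the nonnegative intensity vectors that satisfy all hard constraints, including
$$A_\ell x\le(1+\beta_\ell)b^\ell\qquad\text{and}\qquad A_\ell x\ge(1-\beta_\ell)c^\ell$$
for avoidance and target structures, respectively. Let the $\Omega_i$ be the unrelaxed voxel inequalities of the blocks that carry a PVC. Then $X_{\mathbf k}$ is the set of acceptable plans. Overlapping structures, and several PVCs on one structure, are handled by listing a voxel in several blocks.

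Theorems 1 and 2 therefore hold for every dose matrix and all $\beta_\ell$. Working in the affine hull of $C$, we may replace $n$ by $\dim C$. For example, with five adjustable beam weights and one PVC raised from $10\%$ to $15\%$, at most $3^5=243$ families of plans remain distinct, on any voxel grid.

Positivity of the dose matrix does not improve the bounds.

**Lemma 6.** *Every linear instance in $\mathbb R^n$ has, up to an affine isomorphism, the same sets $X_{\mathbf k}$ as an RTTP problem with $n+1$ beamlets and a strictly positive dose matrix. This problem has one target voxel, its PVCs are all upper PVCs, and the $\beta_\ell\in(0,1)$ may be prescribed arbitrarily.*

**Proof.** Identify $\mathbb R^n$ affinely with $\{x\in\mathbb R^{n+1}\mid\sum_rx_r=1\}$ so that $C$ lies in the nonnegative orthant. This equation describes a target voxel with equal upper and lower bounds.

Write each inequality of the instance, including those defining $C$, as $g(x)\le0$ with $g$ linear on $\mathbb R^{n+1}$. For $\eta>0$ it is equivalent, on the hyperplane, to
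$$\sum_rx_r+\eta\,g(x)\le1 .$$
For small $\eta$ all coefficients are positive, and the left side is at most $1+\min_\ell\beta_\ell$ on $C$. So the restrictions given by the $\beta_\ell$ hold automatically. The inequalities defining $C$ form a block without a PVC. ∎

In particular, fix $0<\alpha<1/2$ and pad the examples of Theorem 3(i) with voxels that are never overdosed. For each $j<n$, the $j$-th Betti number of the set of acceptable plans can then grow like the $n$-th power of the number of voxels. By (1), only a bounded number of these classes survive any fixed increase of $\alpha$.

## 8 Conclusions

We determined the largest possible Betti numbers of the solution set of a convex feasibility problem with a PVC. They depend only on the dimension, the violation budget and the inconsistency. The part of the topology that survives a relative increase $\varepsilon$ of the percentages is bounded independently of the discretization, and its worst-case order is $\varepsilon^{-n}$.

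We have not determined the leading constants of the persistent Betti numbers, or their optimal dependence on the number of blocks. The results describe the set that the dynamic string-averaging CQ-method seeks, and do not address the convergence of that method in the non-convex case.

## List of abbreviations

**PVC** Percentage violation constraint

**RTTP** Radiation therapy treatment planning
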